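\documentclass{amsart}

\usepackage{amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tin}{\mathsf{in}}
\newcommand{\tout}{\mathsf{out}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain} \newtheorem{Theo}{Theorem}[section]
\theoremstyle{plain} \newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{remark} \newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Bernoulli counts for hyperdeterminantal processes]
{Sets with Bernoulli counts for hyperdeterminantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The number of points that a determinantal projection process places
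in a set is distributed as a sum of independent Bernoulli random
variables. Evans and Gottlieb left open whether this has an analogue
for their hyperdeterminantal processes, which live on a product of $M$
spaces. We work on $[0,1]^M$ and ask which sets have such a
representation for every kernel of their class. Suppose that the
hyperdeterminant is alternating in $k \ge 1$ of its $M$ pairs of
directions. We show that such a set is, up to a null set, a union of at
most $2^{k-1}$ measurable product sets. This is already forced by
negative correlation of pairs of points, for any fixed total number
$L \ge 2$ of points. We construct sets that have the representation
for all $L$ and attain the bound, for every $k$. For $k \le 3$ we find
all the sets that have the representation for all $L$.
\end{abstract}

\maketitle

\section{Introduction}

Determinantal point processes, which go back to \cite{Mac75}, have a
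remarkable counting property. If the kernel is an $L$-dimensional
orthogonal projection, then the number of points in any measurable set
is distributed as a sum of $L$ independent Bernoulli random variables
\cite{ST03, HKPV06}. Evans and Gottlieb \cite{EG09} generalized these
processes using Cayley's first hyperdeterminant, and ended their paper
by noting that they had not found a counterpart of the counting
property. Our aim is to see how far the property extends.

We first recall their construction. Its ingredients are:
\begin{itemize}
\item
a product of $M$ measure spaces, which we take to be
$\Sigma = [0,1]^M$ with Lebesgue measure,
\item
a non-empty set $\cK \subseteq \{1, \ldots, M\}$, whose cardinality we
denote by $k$,
\item
for $1 \le m \le M$, orthonormal functions
$\psi_{m1}, \ldots, \psi_{mL}$ in $L^2[0,1]$.
\end{itemize}
(Any non-zero, atomless, $\sigma$-finite measures on standard Borel
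spaces can be reduced to this case.) The kernel
$K: \Sigma^{2M} \to \bC$ is
\[
K(y_1, \ldots, y_M; z_1, \ldots, z_M)
:= \sum_{\ell=1}^L \prod_{m=1}^M
\psi_{m\ell}(y_{mm}) \bar\psi_{m\ell}(z_{mm}).
\]
The process is the random vector $(X_1, \ldots, X_L)$ in $\Sigma^L$
whose density $p_L(x_1, \ldots, x_L)$ is the normalized hyperdeterminant
\[
\frac{1}{(L!)^{M+1}} \sum_{\sigma, \tau}
\prod_{m \in \cK} \epsilon(\sigma_m) \epsilon(\tau_m)
\prod_{n=1}^L
K(x_{\sigma_1(n)}, \ldots, x_{\sigma_M(n)};
x_{\tau_1(n)}, \ldots, x_{\tau_M(n)}),
\]
where $\sigma$ and $\tau$ range over $M$-tuples of permutations of
$\{1, \ldots, L\}$ and $\epsilon$ is the sign. By the case $N = L$ of
\cite[Proposition 2.1]{EG09},
\begin{equation}
\label{E:product}
p_L(x_1, \ldots, x_L)
= \prod_{m \in \cK}
\frac{|\det(\psi_{m\ell}(x_{nm}))_{n,\ell}|^2}{L!}
\prod_{m \notin \cK}
\frac{|\per(\psi_{m\ell}(x_{nm}))_{n,\ell}|^2}{L!}.
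\end{equation}
Each factor is a symmetric probability density. Thus the $M$
\emph{coordinate vectors} $(X_{1m}, \ldots, X_{Lm})$ are independent,
and each is exchangeable.

For a measurable set $C \subseteq \Sigma$, put
$J_C := \#\{n : X_n \in C\}$. With $M$ and $\cK$ fixed, we say that $C$ is
\begin{itemize}
\item
\emph{$L$-Bernoulli} if, for every choice of the functions
$\psi_{m\ell}$, the count $J_C$ is distributed as a sum of $L$
independent (possibly degenerate) Bernoulli random variables,
\item
\emph{Bernoulli} if it is $L$-Bernoulli for every $L$,
\item
\emph{$L$-repulsive}, where $L \ge 2$, if
$\bP\{X_1 \in C, X_2 \in C\} \le \bP\{X_1 \in C\}^2$ for every choice of
the functions $\psi_{m\ell}$.
\end{itemize}
The first property says that the polynomial $\bE[t^{J_C}]$ always has
only real zeros. It implies the third, because a sum $J$ of $L$
independent Bernoulli random variables satisfies
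$\bE[J(J-1)] \le (1 - 1/L)\,\bE[J]^2$. When $M = 1$, every set is
Bernoulli.

\medskip
{\bf Note: We identify sets that differ by a null set. A box is a
product of $M$ measurable sets, which need not be intervals.}
\medskip

The closest earlier results that we know of concern one particular
kernel. If $\psi_{m\ell}$ is the normalized indicator of
$[(\ell-1)/L, \ell/L)$, then the process is the Latin hypercube sample
of \cite{MBC79}. For this kernel, a theorem of Vatutin and Mikhailov
\cite{VM82} on random allocations gives the Bernoulli representation
for boxes made of grid cells. When $M = 2$, the theorem of Haglund, Ono
and Wagner \cite{HOW99}, extended in \cite{BHVW}, gives it for every
staircase (Ferrers board) made of grid cells. On the other hand, Doerr
and Gnewuch \cite{DG21} found a difference of two rectangles for which
the events $\{X_1 \in C\}$ and $\{X_2 \in C\}$ are positively
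correlated.

Our main examples are built as follows. Put the elements of $\cK$ in
some order. For each $m \in \cK$ choose a measurable map
\[
\theta_m : [0,1] \to
\{j \in \cK : j \text{ comes after } m\} \cup \{\tin, \tout\}.
\]
A point $x \in \Sigma$ determines a path that starts at the first
element of $\cK$, moves from $m$ to $\theta_m(x_m)$, and stops on
reaching $\tin$ or $\tout$. We call the set of points whose path ends at
$\tin$ a \emph{pointer set}. (This is a branching program in which each
variable labels one node, as in \cite{RW93}.) A box that depends only on
the coordinates in $\cK$ is a pointer set, and so is its complement.

The following theorem is proved in Section~\ref{S:proof_of_main}.

\begin{Theo}
\label{T:main}
Let $\Sigma = [0,1]^M$ and $k = \#\cK \ge 1$.
\begin{enumerate}[(a)]
\item
Suppose that, for some $L \ge 2$, the set $C$ is $L$-Bernoulli or
merely $L$-repulsive. Then $C$ does not depend on the coordinates
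outside $\cK$, and $C$ is a union of at most $2^{k-1}$ disjoint boxes.
\item
Every pointer set is Bernoulli.
\item
There is a pointer set that is not a union of fewer than $2^{k-1}$
boxes, disjoint or otherwise.
\end{enumerate}
\end{Theo}

No regularity of $C$ is assumed in part (a). It follows, for example,
that an open convex set can be Bernoulli only if it is a product of
intervals (Remark~\ref{R:convex}).

By part (a) and \eqref{E:product}, the problem of listing the Bernoulli
sets reduces to the case $\cK = \{1, \ldots, M\}$. We solve it for
$M \le 3$ in Section~\ref{S:small}. New examples appear when $M = 3$.
Consider the following families of Boolean functions of
$(x,y) \in \{0,1\}^2$:
\[
\cE_1 := \{x \wedge y,\, x,\, y,\, x \vee y\}, \quad
\cE_2 := \{0,\, x \wedge y,\, x,\, y\}, \quad
\cE_3 := \{x,\, y,\, x \vee y,\, 1\}.
\]
Call $C \subseteq [0,1]^3$ \emph{exceptional} if, after a permutation of
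the coordinates,
\begin{equation}
\label{E:exceptional}
1_C(x_1, x_2, x_3) = g_{x_3}(1_{A_1}(x_1), 1_{A_2}(x_2))
\end{equation}
for measurable sets $A_1, A_2$ and a measurable map $z \mapsto g_z$ from
$[0,1]$ into one of these three families.

\begin{Theo}
\label{T:small}
Let $\Sigma = [0,1]^M$ and $\cK = \{1, \ldots, M\}$.
\begin{enumerate}[(a)]
\item
For $M = 2$, the following are equivalent: $C$ is Bernoulli; $C$ is
$L$-repulsive for some $L \ge 2$; $C$ is the union of a box and a
(possibly empty) strip $A \times [0,1]$ or $[0,1] \times A$.
\item
For $M = 3$, the following are equivalent: $C$ is Bernoulli; $C$ is
$3$-Bernoulli; $C$ is a pointer set or an exceptional set.
\end{enumerate}
\end{Theo}

Thus the result of \cite{VM82} extends to all kernels when
$\cK = \{1, \ldots, M\}$, whereas that of \cite{HOW99} already fails to
extend for the staircase
$([0,\frac23] \times [0,\frac13]) \cup ([0,\frac13] \times [0,\frac23])$.

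The positive results rest on the Grace--Walsh--Szeg\H{o} theorem, which
is a standard tool for exchangeable variables (see \cite{BBL09}). The
main step in the negative results, carried out in
Section~\ref{S:repulsion}, is to regard the probability of $C$ under a
product measure as a function of the $M$ factors. Repulsion forbids this
function to have a saddle point in any two of the factors, and this
forces $C$ to have at most two distinct sections in some direction.

\section{Two facts about the coordinate vectors}
\label{S:tools}

For a bounded measurable function $h : [0,1] \to \bC$, let $H^{(m)}(h)$
be the $L \times L$ matrix with entries
$\int h \, \psi_{m\ell} \bar\psi_{m\ell'}$. Expanding the
$m^{\mathrm{th}}$ factor of \eqref{E:product} gives
\begin{equation}
\label{E:andreief}
\bE\left[\prod_{n=1}^L h(X_{nm})\right] =
\begin{cases}
\det H^{(m)}(h), & m \in \cK, \\
\per H^{(m)}(h), & m \notin \cK.
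\end{cases}
\end{equation}
For a unit vector $v \in \bC^L$, the number $v^* H^{(m)}(h) v$ is the
integral of $h$ against the probability density
$|\sum_\ell \bar v_\ell \psi_{m\ell}|^2$. So, if $h$ takes finitely many
values, the eigenvalues of $H^{(m)}(h)$ lie in their convex hull.

A polynomial is \emph{multi-affine} if it has degree at most one in each
variable. The Grace--Walsh--Szeg\H{o} theorem
\cite[Theorem 3.4.1b]{RS02} states that if $P$ is symmetric and
multi-affine, $D$ is an open disc or half-plane, and
$\lambda_1, \ldots, \lambda_L \in D$, then
$P(\lambda_1, \ldots, \lambda_L) = P(\zeta, \ldots, \zeta)$ for some
$\zeta \in D$.

\begin{Prop}
\label{P:coincidence}
Suppose that $m \in \cK$ and that $h$ takes finitely many values, all in
an open disc or half-plane $D$. For every multi-affine polynomial $P$ in
$L$ variables there is a $\zeta \in D$ such that
\[
\bE[P(h(X_{1m}), \ldots, h(X_{Lm}))] = P(\zeta, \ldots, \zeta).
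\]
\end{Prop}

\begin{proof}
Symmetrizing $P$ changes neither side, so we may assume that $P$ is a
linear combination of the elementary symmetric polynomials
$e_0, \ldots, e_L$. Let $\lambda_1, \ldots, \lambda_L \in D$ be the
eigenvalues of $H^{(m)}(h)$. Apply \eqref{E:andreief} to $1 + sh$ and
compare powers of $s$ to get
\begin{equation}
\label{E:elementary}
\bE[e_N(h(X_{1m}), \ldots, h(X_{Lm}))]
= e_N(\lambda_1, \ldots, \lambda_L).
\end{equation}
The expectation in the statement is therefore
$P(\lambda_1, \ldots, \lambda_L)$, and the
Grace--Walsh--Szeg\H{o} theorem applies.
\end{proof}

The second fact supplies test processes. Given bounded probability
densities $\nu_1, \ldots, \nu_L$ on $[0,1]$, their \emph{shuffle} is the
random vector obtained by drawing one point from each density,
independently, and listing the points in uniformly random order.

\begin{Prop}
\label{P:shuffle}
Let $(Y_1, \ldots, Y_L)$ be a random vector in $\Sigma^L$ with
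independent coordinate vectors. Suppose that, for each $m$, the
$m^{\mathrm{th}}$ coordinate vector either is a shuffle or has a density
of the form of the $m^{\mathrm{th}}$ factor of \eqref{E:product}. Then
there is a sequence of hyperdeterminantal processes along which
$\bE[\Phi(X_1, \ldots, X_L)] \to \bE[\Phi(Y_1, \ldots, Y_L)]$ for every
bounded measurable $\Phi$.
\end{Prop}

\begin{proof}
Coordinate vectors of the second kind can be kept fixed and integrated
out, so suppose that the $m^{\mathrm{th}}$ vector is the shuffle of
$\nu_{m1}, \ldots, \nu_{mL}$ for every $m$. Put
$E_{r\ell} := \{x \in [0,1] : \lfloor rLx \rfloor \equiv \ell \bmod L\}$.
As $r \to \infty$ we have $\int_{E_{r\ell}} g \to L^{-1} \int g$ for
continuous $g$, and hence for all integrable $g$. For large $r$, set
\[
\psi_{m\ell} :=
\left(\nu_{m\ell} 1_{E_{r\ell}} \Big/ \int_{E_{r\ell}} \nu_{m\ell}
\right)^{1/2}.
\]
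For fixed $m$ these functions have disjoint supports. They are therefore
orthonormal, and the $m^{\mathrm{th}}$ factor of \eqref{E:product} is
the density of the shuffle of $\psi_{m1}^2, \ldots, \psi_{mL}^2$,
whether or not $m \in \cK$.

The functions $\psi_{m\ell}^2$ are uniformly bounded and converge weakly
in $L^2$ to $\nu_{m\ell}$. Since product functions span a dense
subspace, their tensor products also converge weakly. Hence $p_L$
converges weakly in $L^2(\Sigma^L)$ to the density of
$(Y_1, \ldots, Y_L)$.
\end{proof}

In particular, the repulsion inequality passes to such a limit. So does
the property that $\bE[t^{J_C}]$ has only real zeros, by Hurwitz's
theorem.

\begin{Rem}
We work only from \eqref{E:product}. The formulas for the marginals and
factorial moments in Theorem 1.1 and Section 5 of the arXiv version of
\cite{EG09} do not hold in general for $M \ge 2$. For the Latin
hypercube sample with $M = L = 2$ and
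$C = [0,\frac12) \times [\frac12,1)$, we have $\bE[J_C] = \frac12$,
while those formulas give $0$.
\end{Rem}

\section{A consequence of repulsion}
\label{S:repulsion}

Throughout this section, $M \ge 2$ and $C$ is $L$-repulsive for some
$L \ge 2$. Write $\cP$ for the convex set of probability densities on
$[0,1]$ that are bounded and bounded away from zero, and $V$ for the
space of bounded real functions with integral zero. The set $\cP$ spans
all bounded real functions, and every element of $V$ is a multiple of a
difference of two elements of $\cP$. Define a multilinear form on
bounded functions by
\[
F(u_1, \ldots, u_M) := \int_C u_1(x_1) \cdots u_M(x_M) \, dx.
\]
By a \emph{functional} we always mean a linear functional on $V$.

\begin{Prop}
\label{P:dichotomy}
Fix $i \ne j$ and bounded probability densities $u_m$ for $m \ne i,j$.
Let $B(u,v)$ be the value of $F$ when $u_i = u$ and $u_j = v$. As $w$
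ranges over the bounded probability densities, either the functionals
$B(\cdot, w)$ are all non-negative multiples of a single functional, or
the functionals $B(w, \cdot)$ are.
\end{Prop}

\begin{proof}
We first show that, for $u, v \in \cP$ and $\delta, \eta \in V$,
\begin{equation}
\label{E:saddle}
B(\delta, v) = B(u, \eta) = 0
\quad \Longrightarrow \quad B(\delta, \eta) = 0.
\end{equation}
Rescale $\delta$ and $\eta$ so that $u \pm \delta$ and $v \pm \eta$ are
densities. In Proposition~\ref{P:shuffle}, use the shuffle of
$u + \delta, u - \delta, u, \ldots, u$ in coordinate $i$, that of
$v + \eta, v - \eta, v, \ldots, v$ in coordinate $j$, and that of
$u_m, \ldots, u_m$ in every other coordinate $m$. With
$c := 1/\binom{L}{2}$, the pairs $(Y_{1i}, Y_{2i})$ and
$(Y_{1j}, Y_{2j})$ have densities
$u \otimes u - c \, \delta \otimes \delta$ and
$v \otimes v - c \, \eta \otimes \eta$. Hence
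$\bP\{Y_1 \in C\} = B(u,v)$ and
\[
\bP\{Y_1 \in C, Y_2 \in C\}
= B(u,v)^2 - c B(\delta, v)^2 - c B(u, \eta)^2 + c^2 B(\delta, \eta)^2.
\]
The repulsion inequality now gives \eqref{E:saddle}.

Suppose that the functionals $B(\cdot, v)$, $v \in \cP$, all have the
same null space. Then they are all zero, in which case the first
alternative holds on $\cP$, or they are all non-zero multiples of one
functional.

Otherwise, there are $v, v' \in \cP$ and $\delta \in V$ with
$B(\delta, v) = 0 \ne B(\delta, v')$. The functional $B(\delta, \cdot)$
is non-zero, because it does not vanish at $v' - v$. By
\eqref{E:saddle}, its null space contains that of $B(u, \cdot)$ for
every $u \in \cP$. So every $B(u, \cdot)$, $u \in \cP$, is a non-zero
multiple of $B(\delta, \cdot)$.

In both cases a non-zero multiplier is an affine function without zeros
on the convex set $\cP$, and so it has constant sign. To pass from $\cP$
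to any bounded density $w$, use $(1-s)w + s \in \cP$ and let
$s \downarrow 0$.
\end{proof}

(In the language of decision theory \cite{KR76}, the conclusion is
essentially that one of the two coordinates is utility independent of
the other.)

For $u = (u_1, \ldots, u_M) \in \cP^M$, let $F_m(u)$ be the functional
obtained by letting the $m^{\mathrm{th}}$ argument of $F$ range over
$V$. It does not depend on $u_m$. For $i \ne j$, write $i \to j$ if there
are $u, u' \in \cP^M$, differing only in their $j^{\mathrm{th}}$
entries, such that $F_i(u)$ and $F_i(u')$ are linearly independent.

We will need to meet several conditions at once, and we can do so by the
following \emph{genericity principle}. Suppose that finitely many
functions on $\cP^n$ are polynomial along every line segment and that
none is identically zero. Then there is a point at which none of them
vanishes. (For two functions, look along the segment joining a point
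where the first is non-zero to a point where the second is. Then take
products and use induction.) The principle applies to the non-vanishing
of a functional $F_m(u)$ and to the linear independence of two such
functionals, since these are witnessed by $1 \times 1$ and $2 \times 2$
determinants of values of $F$.

\begin{Prop}
\label{P:order}
The relation $\to$ is a strict partial order.
\end{Prop}

\begin{proof}
If $i \to j$ and $j \to i$, then by genericity both relations have
witnesses with the same $u$. This contradicts
Proposition~\ref{P:dichotomy}.

Now suppose that $i \to j$ and $j \to m$, so that $m \ne i$, but that
$i \not\to m$. By genericity we can choose $u \in \cP^M$, a tuple $u'$
that differs from $u$ only in entry $m$, and a tuple $u''$ that differs
from $u$ only in entry $j$, such that
\begin{enumerate}[(i)]
\item $F_i(u)$ and $F_i(u'')$ are linearly independent,
\item $F_j(u)$ and $F_j(u')$ are linearly independent,
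\item $F_i(u') \ne 0$.
\end{enumerate}
Let $B$ and $B'$ be the bilinear forms in the coordinates $i,j$ that are
determined by the other entries of $u$ and $u'$, respectively. Since
$j \not\to i$ and $F_j(u) \ne 0$, each functional $B(w, \cdot)$,
$w \in \cP$, is a multiple of $F_j(u)$. The same holds for $B'$ and
$F_j(u')$. By linearity, there are functionals $\beta, \beta'$ with
\[
B(\delta, \eta) = \beta(\delta) \, F_j(u)(\eta), \quad
B'(\delta, \eta) = \beta'(\delta) \, F_j(u')(\eta),
\qquad \delta, \eta \in V.
\]
Thus adding $\eta$ to the $j^{\mathrm{th}}$ entry changes $F_i(u)$ by
$F_j(u)(\eta) \beta$ and changes $F_i(u')$ by $F_j(u')(\eta) \beta'$. It
follows from (i) that $F_i(u)$ and $\beta$ are linearly independent.

By (ii) there is an $\eta \in V$ with
$F_j(u')(\eta) = 0 \ne F_j(u)(\eta)$, and we may take it so small that
$u_j + \eta \in \cP$. Apply the assumption $i \not\to m$ to the pair
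$u, u'$, and again after adding $\eta$ to the $j^{\mathrm{th}}$ entry of
each. By (iii), both $F_i(u)$ and $F_i(u) + F_j(u)(\eta)\beta$ are
multiples of $F_i(u')$. This contradicts the independence of $F_i(u)$
and $\beta$.
\end{proof}

Call the coordinate $m$ \emph{binary} if there are measurable sets
$A \subseteq [0,1]$ and $C', C'' \subseteq [0,1]^{M-1}$ such that,
with the $m^{\mathrm{th}}$ coordinate written first,
\begin{equation}
\label{E:split}
C = (A \times C') \cup (A^c \times C'').
\end{equation}

\begin{Prop}
\label{P:binary}
If there is no $j$ with $m \to j$, then the coordinate $m$ is binary. In
particular, some coordinate is binary.
\end{Prop}

\begin{proof}
Suppose that $F_m(u)$ and $F_m(u')$ are linearly independent for some
$u, u' \in \cP^M$. By genericity we may also assume that $F_m$ is
non-zero at each of the tuples
$(u'_1, \ldots, u'_r, u_{r+1}, \ldots, u_M)$, $0 \le r \le M$. By
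hypothesis, its values at consecutive tuples are proportional, which is
a contradiction. So the functionals $F_m(u)$ span a space of dimension
at most one.

Consequently, there is a bounded function $\chi$ such that all of the
functions
\begin{equation}
\label{E:average}
x_m \mapsto \int 1_C(x) \prod_{j \ne m} u_j(x_j) \, dx_j,
\qquad u_j \in \cP,
\end{equation}
lie in the span of $1$ and $\chi$. The products $\prod_{j \ne m} u_j$
span a dense subspace of $L^2([0,1]^{M-1})$. Therefore
$1_C = f_0 + \chi(x_m) f_1$ almost everywhere, where $f_0$ and $f_1$ are
functions of the other coordinates.

Almost every section of $1_C$ is thus an indicator function lying on the
line $\{f_0 + s f_1\}$. A line contains at most two indicator functions,
because a proper convex combination of two distinct indicators is not an
indicator. This gives \eqref{E:split}. The last assertion follows from
Proposition~\ref{P:order}.
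\end{proof}

\section{Proof of Theorem \ref{T:main}}
\label{S:proof_of_main}

\noindent (a) Suppose that $C$ depends on a coordinate $m \notin \cK$.
By the density of products just used, there are $u_j \in \cP$,
$j \ne m$, for which the function $h$ in \eqref{E:average} is not almost
everywhere constant. Partition $[0,1]$ into sets $A_1, \ldots, A_L$ of
positive measure on which the averages of $h$ are not all equal, and put
\[
\psi_{m\ell} := L^{-1/2} \sum_{r=1}^L
e^{2\pi \mathrm{i} \ell r / L} \, |A_r|^{-1/2} \, 1_{A_r}.
\]
The Hermitian matrix $H := H^{(m)}(h)$ has these averages as its
eigenvalues, and its diagonal entries have a common value $a$. Hence
some off-diagonal entry is non-zero.

In Proposition~\ref{P:shuffle}, use these functions in coordinate $m$
and the shuffle of $u_j, \ldots, u_j$ in each coordinate $j \ne m$.
Applying \eqref{E:andreief} to $1 + sh$ and comparing the coefficients
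of $s$ and $s^2$, we find that $\bP\{Y_1 \in C\} = a$ and
\[
\bP\{Y_1 \in C, Y_2 \in C\}
= a^2 + \binom{L}{2}^{-1} \sum_{\ell < \ell'} |H(\ell, \ell')|^2 > a^2.
\]
This contradicts repulsion. So $C$ depends only on the coordinates in
$\cK$. By \eqref{E:product} the others may be discarded, and we assume
for the rest of the proof that $\cK = \{1, \ldots, M\}$.

We bound the number of boxes by induction on $M$. For $M = 1$ every set
is a box. For $M \ge 2$, Proposition~\ref{P:binary} gives a
decomposition \eqref{E:split} in some coordinate $m$. If $A$ has
positive measure, we may choose $\psi_{m1}, \ldots, \psi_{mL}$ to be
supported in $A$, and this shows that $C'$ is $L$-repulsive in dimension
$M - 1$. The same argument applies to $A^c$ and $C''$. Each of the two
pieces in \eqref{E:split} is therefore a union of at most $2^{M-2}$
disjoint boxes.

\medskip
\noindent (b) Let $C$ be a pointer set for the order $1, \ldots, M$. Fix
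$t \in \bC \setminus (-\infty, 0]$ and an open half-plane $D$ that
contains $1$ and $t$ but not $0$. Put $\zeta_{\tin} := t$ and
$\zeta_{\tout} := 1$.

We choose $\zeta_M, \ldots, \zeta_1 \in D$ in turn. Once
$\zeta_{m+1}, \ldots, \zeta_M$ have been chosen, define
$W_m(x) := \zeta_j$, where $j$ is the first state outside
$\{1, \ldots, m\}$ on the path of $x$. For $m \ge 1$ we can write
\[
W_m(x) = a(x) + b(x) \, \zeta_{\theta_m(x_m)},
\]
where $b$ is the indicator that the path visits $m$ and
$a := (1-b) W_m$. Both $a$ and $b$ depend only on $x_1, \ldots, x_{m-1}$.
Apply Proposition~\ref{P:coincidence} with
\[
h := \zeta_{\theta_m(\cdot)}, \qquad
P(w_1, \ldots, w_L) :=
\bE\left[\prod_{n=1}^L (a(X_n) + b(X_n) w_n)\right],
\]
and let $\zeta_m \in D$ be the resulting point. Then
$W_{m-1} = a + b \zeta_m$, and the independence of the coordinate
vectors gives
\[
\bE\left[\prod_{n=1}^L W_m(X_n)\right]
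= P(\zeta_m, \ldots, \zeta_m)
= \bE\left[\prod_{n=1}^L W_{m-1}(X_n)\right].
\]
Since $W_M = t^{1_C}$ and $W_0 = \zeta_1$, we conclude that
$\bE[t^{J_C}] = \zeta_1^L \ne 0$. All zeros of $\bE[t^{J_C}]$ are
therefore real.

\medskip
\noindent (c) Let each $\theta_m$ take each of the values
$m+1, \ldots, M, \tin, \tout$ on an interval of positive length, and let
$C$ be the resulting pointer set. For $S \subseteq \{1, \ldots, M\}$ with
$1 \in S$, let $R_S$ be the set of $x$ whose path runs through exactly
the elements of $S$ and then to $\tin$, and which satisfy
$\theta_m(x_m) = \tout$ for all $m \notin S$. These are $2^{M-1}$ boxes
of positive measure contained in $C$.

Suppose that a box $R$ meets both $R_S$ and $R_T$ in sets of positive
measure, and that $m \in S \setminus T$. Replace the $m^{\mathrm{th}}$
side of $R \cap R_S$ by the $m^{\mathrm{th}}$ side of $R \cap R_T$. The
result is a subset of $R$ of positive measure on which the path reaches
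$m$ and then moves to $\tout$. So $R$ is not contained in $C$, even up to
a null set. Any representation of $C$ as a union of boxes thus needs a
different box for each $S$. \qed

\begin{Rem}
When $\cK = \{1, \ldots, M\}$ and $C = C_1 \times \cdots \times C_M$,
the success probabilities can be written down. Let $e_N^{(m)}$ be the
$N^{\mathrm{th}}$ elementary symmetric function of the eigenvalues of
$H^{(m)}(1_{C_m})$. By \eqref{E:elementary} and independence,
$\bE[\binom{J_C}{N}] = \binom{L}{N}^{1-M} \prod_m e_N^{(m)}$. The success
probabilities are therefore the zeros of
\[
\sum_{N=0}^L (-1)^N \binom{L}{N}^{1-M}
e_N^{(1)} \cdots e_N^{(M)} \, z^{L-N}.
\]
This is the Schur--Szeg\H{o} composition, or finite free multiplicative
convolution, of the $M$ characteristic polynomials. In this special case
the reality of the zeros is Szeg\H{o}'s theorem \cite{Sze22, MSS22}.
\end{Rem}

\begin{Rem}
\label{R:convex}
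Let $C$ be open, convex and $L$-repulsive, with $M \ge 2$. As $x_m$
ranges over the $m^{\mathrm{th}}$ projection of $C$, the indicator of
the section at $x_m$ varies continuously in $L^1$. By
Theorem~\ref{T:main}(a) it takes finitely many values outside a null
set, and so it is constant. As this holds for every $m$, the set $C$ is
a product of intervals.
\end{Rem}

\begin{Rem}
If $k, L \ge 2$, then no single kernel has the representation for all
sets. Take $m \in \cK$ and put
$\nu := L^{-1} \sum_\ell |\psi_{m\ell}|^2$. Some unit vector $v$ has
$\rho := |\sum_\ell \bar v_\ell \psi_{m\ell}|^2 \ne \nu$, since otherwise
polarization gives both $|\psi_{m1}|^2 = |\psi_{m2}|^2 = \nu$ and
$\psi_{m1} \bar\psi_{m2} = 0$. Let $h_m$ equal $1$ on a set of
$\nu$-mass $\frac12$ where $\rho/\nu$ is largest, and $-1$ elsewhere.
Then $H := H^{(m)}(h_m)$ has trace zero and $v^* H v > 0$. By
\eqref{E:elementary}, $\bE[h_m(X_{1m})] = 0$ and
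\[
\bE[h_m(X_{1m}) h_m(X_{2m})] = -\frac{\tr (H^2)}{L(L-1)} < 0.
\]
For distinct $i, j \in \cK$ and $C = \{x : h_i(x_i) = h_j(x_j)\}$, the
covariance of $1_C(X_1)$ and $1_C(X_2)$ is a quarter of the product of
two such negative numbers, and so it is positive.
\end{Rem}

\section{Small values of the order $M$}
\label{S:small}

In this section $\cK = \{1, \ldots, M\}$, and we prove
Theorem~\ref{T:small}.

\begin{proof}[Proof of Theorem~\ref{T:small}(a)]
The union of a box and a strip is a pointer set, and is therefore
Bernoulli. A Bernoulli set is $L$-repulsive for all $L \ge 2$.

Suppose that $C$ is $L$-repulsive. By Proposition~\ref{P:dichotomy} we
may assume that the functionals $F(\cdot, w)$ are non-negative multiples
of one functional. Then $1 \not\to 2$, and so \eqref{E:split} holds with
$m = 1$. If $A$ or $A^c$ is null, then $C$ is a strip. Otherwise, the
identity
\[
F(\delta, w) = \left(\int_A \delta\right)
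\left(\int_{C'} w - \int_{C''} w\right), \qquad \delta \in V,
\]
shows that the second factor cannot take both signs as $w$ ranges over
the bounded densities. So one of $C', C''$ contains the other. If, say,
$C'' \subseteq C'$, then $C = (A \times C') \cup ([0,1] \times C'')$.
\end{proof}

From now on $M = 3$. We identify a Boolean function with its
multi-affine extension, so that $x \wedge y = xy$ and
$x \vee y = x + y - xy$.

\begin{Prop}
\label{P:exceptional}
Every exceptional set is Bernoulli.
\end{Prop}

\begin{proof}
Replacing $C, A_1, A_2$ by their complements exchanges $\cE_2$ and
$\cE_3$, and replaces $J_C$ by $L - J_C$. So it suffices to treat $\cE_1$
and $\cE_2$.

Fix $t \in \bC \setminus (-\infty, 0]$, and write $t = s^2$ with
$s = r e^{\mathrm{i}\varphi}$, $r > 0$, $|\varphi| < \pi/2$. Put
\[
D := \left\{\zeta \ne 1 : \re \frac{s\zeta}{1 - \zeta} > 0\right\}.
\]
The M\"obius map here sends $\infty$ to $-s$, which has negative real
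part. So $D$ is an open disc. It contains $(0,1)$ and has $0$ on its
boundary. We claim that
\begin{equation}
\label{E:nonzero}
1 + (t-1) g(\zeta_1, \zeta_2) \ne 0, \qquad \zeta_1, \zeta_2 \in D,
\end{equation}
whenever $g$ lies in the convex hull of $\cE_1$ or in that of $\cE_2$.

In the first case $g(0,0) = 0$ and $g(1,1) = 1$. Put $p_1 := g(1,0)$,
$p_2 := g(0,1)$ and, for $j = 1,2$,
\[
q_j := 1 - p_j, \qquad c_j := p_j s + q_j / s, \qquad
b_j := s \zeta_j / (1 - \zeta_j).
\]
Then $b_j$ and $c_j$ have positive real parts, and the left side of
\eqref{E:nonzero} equals
\[
(1 - \zeta_1)(1 - \zeta_2) \left[1 + c_2 b_2 + b_1 (c_1 + b_2)\right].
\]
If this vanished, then
$Q := \re[(1 + c_2 b_2) \overline{(c_1 + b_2)}]
= -|c_1 + b_2|^2 \re b_1$ would be negative. However, writing
$b_2 = \alpha + \mathrm{i}\beta$, we have
\[
Q = \alpha \left(1 + \re (\bar c_1 c_2)\right) + \alpha^2 \re c_2
+ \left[\re c_1 - \beta \im (\bar c_1 c_2) + \beta^2 \re c_2\right],
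\]
where
\[
\bar c_1 c_2 = p_1 p_2 r^2 + q_1 q_2 r^{-2}
+ q_1 p_2 e^{2\mathrm{i}\varphi} + p_1 q_2 e^{-2\mathrm{i}\varphi}.
\]
With $\omega := p_1 q_2 + q_1 p_2 \in [0,1]$, we get
\[
\re (\bar c_1 c_2) \ge -1, \qquad
|\im (\bar c_1 c_2)| \le 2 \omega \cos\varphi, \qquad
(\re c_1)(\re c_2) \ge \omega \cos^2\varphi.
\]
The quadratic in $\beta$ inside the square brackets therefore has
non-positive discriminant, and $Q > 0$. This proves \eqref{E:nonzero} in
the first case.

In the second case $g = a_1 x + a_2 y + a_3 xy$, where the coefficients
are non-negative and have sum at most $1$. The claim is trivial for
$g = 0$. Otherwise, choose $\rho \in (0,1]$ with
$a_1/\rho + a_2/\rho + a_3/\rho^2 = 1$. Then
$g(\zeta_1, \zeta_2) = \tilde g(\rho\zeta_1, \rho\zeta_2)$ for some
$\tilde g$ in the convex hull of $\cE_1$. As $\rho\zeta_j \in D$, the
first case applies.

Now let $C$ be given by \eqref{E:exceptional}. For
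$0 < \varepsilon < \frac12$, put
$h_j := \varepsilon + (1 - 2\varepsilon) 1_{A_j}$ and
\[
G_\varepsilon(t) := \bE\left[\prod_{n=1}^L
\bigl(1 + (t-1) \, g_{X_{n3}}(h_1(X_{n1}), h_2(X_{n2}))\bigr)\right].
\]
Apply Proposition~\ref{P:coincidence} in coordinate $1$ and then in
coordinate $2$, and use \eqref{E:andreief} in coordinate $3$. This gives
$\zeta_1, \zeta_2 \in D$ such that
\[
G_\varepsilon(t) = \det H^{(3)}(w), \qquad
w(z) := 1 + (t-1) g_z(\zeta_1, \zeta_2).
\]
The eigenvalues of $H^{(3)}(w)$ lie in the convex hull of the values of
$w$, and so they are non-zero by \eqref{E:nonzero}. Thus the polynomial
$G_\varepsilon$ has only real zeros. As $\varepsilon \downarrow 0$ it
converges to $\bE[t^{J_C}]$, and Hurwitz's theorem completes the proof.
\end{proof}

\begin{Prop}
\label{P:forbidden}
Suppose that $C$ is $3$-Bernoulli and has the form
\eqref{E:exceptional}, where $0 < |A_1|, |A_2| < 1$ and the $g_z$ are
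arbitrary Boolean functions. Let $\cF$ be the family of functions that
occur as $g_z$ for a set of $z$ of positive measure. Then $\cF$ contains
none of the families
\[
\{1, x, y, x \wedge y\}, \quad \{1, x \wedge y, x \vee y\}, \quad
\{0, x, y, x \vee y\}, \quad \{0, x \wedge y, x \vee y\}.
\]
\end{Prop}

\begin{proof}
By complementation it is enough to exclude the first two. We use
Proposition~\ref{P:shuffle} with $L = 3$. In coordinate $j = 1, 2$,
shuffle one density supported in $A_j$ and two supported in $A_j^c$.
Number the three points according to the densities used in coordinate
$3$. Then exactly one point has $x = 1$ and exactly one has $y = 1$, and
the nine possibilities are equally likely. The densities in coordinate
$3$ allow us to assign to each point an independent random member of
$\cF$ with any prescribed law.

For the first family, assign $x$ to the first point, $y$ to the second,
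and $1$ or $x \wedge y$ with equal probabilities to the third. The
generating function of the count is
\[
\frac19 \left[(t+2)^2 \, \frac{t+1}{2} + \frac{t-1}{2}\right]
= \frac{t^3 + 5t^2 + 9t + 3}{18}.
\]
Its derivative has no real zero, so it has non-real zeros.

For the second family, assign $x \vee y$ to the first two points, and
assign $1$ or $x \wedge y$ with probabilities $\frac13$ and $\frac23$ to
the third. The generating function is
\[
\frac19 \left[(2t^2 + 6t) \, \frac{t+2}{3} + t\right]
= \frac{t(2t^2 + 10t + 15)}{27},
\]
which also has non-real zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:small}(b)]
In view of Theorem~\ref{T:main}(b) and
Proposition~\ref{P:exceptional}, we need only show that a $3$-Bernoulli
set $C$ is a pointer set or is exceptional.

By Theorem~\ref{T:main}(a), $1_C$ is a function $f(x,y,z)$, where each
variable ranges over the cells of a finite partition of $[0,1]$ into sets
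of positive measure. Proposition~\ref{P:dichotomy} takes the following
form.
\begin{itemize}
\item[$(*)$]
Average $f$ over one variable with any probability weights, obtaining a
matrix. Up to additive constants, either its rows or its columns are
non-negative multiples of a single vector.
\end{itemize}
In particular, fixing one variable never gives a matrix with a
\emph{parity submatrix}, by which we mean
$\left(\begin{smallmatrix} 1 & 0 \\ 0 & 1 \end{smallmatrix}\right)$ or
$\left(\begin{smallmatrix} 0 & 1 \\ 1 & 0 \end{smallmatrix}\right)$.

By Proposition~\ref{P:order} we may number the coordinates so that
$i \to j$ only if $i > j$. The first coordinate is then binary, and we
may take $x \in \{0,1\}$. (If $C$ does not depend on a binary
coordinate, we split that coordinate into two cells arbitrarily.)

\medskip
\noindent\emph{Case 1: $2 \to 1$.}
Let $a_{xz}$ be the vector $f(x, \cdot, z)$ modulo constants. Since
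$2 \to 1$, there are positive probability weights $w_z$ for which the
vectors $a_x := \sum_z w_z a_{xz}$, $x = 0,1$, are linearly independent.
Since $2 \not\to 3$, and linear dependence is preserved under limits,
$(1-p) a_{0z} + p a_{1z}$ is a multiple of $(1-p) a_0 + p a_1$ for all
$z$ and all $p \in [0,1]$. Taking $p = 0, 1, \frac12$ shows that
$a_{xz} = c_z a_x$, with $c_z$ independent of $x$.

Choose $z_0$ with $c_{z_0} \ne 0$ and put $g := f(\cdot, \cdot, z_0)$.
Every section $f(\cdot, \cdot, z)$ is a multiple of $g$ plus a function
of $x$. Both $g(0, \cdot)$ and $g(1, \cdot)$ are non-constant and $f$ is
$\{0,1\}$-valued. So every section is $g$, $1 - g$, or a function of $x$
alone.

The independence of $a_0$ and $a_1$ means that the points
$(g(0,y), g(1,y))$ are not collinear. Hence at least three of the
functions $0, 1, x, 1 - x$ occur as $g(\cdot, y)$. The last two together
would give a parity submatrix. After relabeling the values of $x$ if
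necessary, those that occur are exactly $0$, $1$ and $x$.

A section equal to $1 - g$ would give a parity submatrix at $x = 0$. A
section equal to $1 - x$ would give one at any $y$ with
$g(\cdot, y) = x$. So every section is one of $g, x, 0, 1$, and $C$ is a
pointer set for the order $z, y, x$.

\medskip
In the remaining cases $2 \not\to 1$. The second coordinate is then also
binary, and we take $y \in \{0,1\}$. Let $\cF$ be the family of sections
$g_z := f(\cdot, \cdot, z)$. None of them is a parity matrix, so each is
monotone, in one direction or the other, in each of $x$ and $y$.

\medskip
\noindent\emph{Case 2: two members of $\cF$ depend on the same variable
and are monotone in it in opposite directions.}
By symmetry, suppose that $g, g' \in \cF$ both depend on $x$, with $g$
increasing and $g'$ decreasing in $x$. For $0 < q < 1$ we have
$g(1,q) > g(0,q)$ and $g'(1,q) < g'(0,q)$. So in the matrix
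$(g_z(x,q))_{x,z}$ it is the two rows that satisfy $(*)$. Putting
$d := g - g'$ and using continuity at the endpoints, we get
\begin{equation}
\label{E:signs}
d(0,q) \, d(1,q) \ge 0, \qquad 0 \le q \le 1.
\end{equation}

Let $e(q) := d(1,q) - d(0,q)$. Each of $g$ and $-g'$ contributes at least
$1$ to $e(0) + e(1)$. On the other hand, $d$ takes values in
$\{-1,0,1\}$ on $\{0,1\}^2$, and so \eqref{E:signs} gives
$e(0), e(1) \le 1$. Hence $e \equiv 1$. The affine function $d(0,\cdot)$
now has values in $[-1,0]$, and by \eqref{E:signs} it avoids $(-1,0)$.
It is therefore identically $0$ or identically $-1$. So there is an
$x_0 \in \{0,1\}$ with
\[
d(x_0, \cdot) \equiv 0, \qquad d(1 - x_0, \cdot) \equiv \pm 1.
\]

It follows that $g(1 - x_0, \cdot)$ and $g'(1 - x_0, \cdot)$ are the two
constant functions. The function $h := g(x_0, \cdot) = g'(x_0, \cdot)$ is
not constant, because both $g$ and $g'$ depend on $x$. In the matrix
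above, row $1 - x_0$ distinguishes $g$ from $g'$ and row $x_0$ does not.
By $(*)$, row $x_0$ must be constant, and so $g_z(x_0, \cdot) = h$ for all
$z$. As $g_z$ is not a parity matrix, $g_z(1 - x_0, \cdot)$ is one of
$0, 1, h$. Thus $C$ is a pointer set for the order $x, z, y$.

\medskip
\noindent\emph{Case 3: there are no two such members.}
After relabeling the values of $x$ and $y$, every member of $\cF$ is
increasing, so that
\[
\cF \subseteq \{0,\, x \wedge y,\, x,\, y,\, x \vee y,\, 1\}.
\]
We apply Proposition~\ref{P:forbidden}. If $\cF$ contains both
$x \wedge y$ and $x \vee y$, then $\cF \subseteq \cE_1$. If it contains
exactly one of them together with both $x$ and $y$, then
$\cF \subseteq \cE_2$ or $\cF \subseteq \cE_3$. Otherwise, after
exchanging $x$ and $y$ if necessary, $\cF \subseteq \{0, 1, x, g\}$,
where $g$ is one of $y$, $x \wedge y$, $x \vee y$. Then $C$ is a pointer
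set for the order $z, y, x$.
\end{proof}

\begin{Rem}
The exceptional sets cannot be omitted from Theorem~\ref{T:small}(b).
Slice a pointer set in $[0,1]^3$ along the coordinate that comes first
in its order. There are at most two non-constant sections, and at most
one of them depends on both remaining coordinates. This fails in every
direction for an exceptional set that has $0 < |A_1|, |A_2| < 1$ and uses
all four members of its family. For $k \ge 4$, Theorem~\ref{T:main}
gives the exact number of boxes that a Bernoulli set may need, but we
have not obtained a complete list of the Bernoulli sets.
\end{Rem}

\end{document}
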